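# Optimal Separations between Transductive and Inductive Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive defense sees an attacked test batch before labeling it. Chen et al. (2021) stated that such a defense can have small loss when every inductive learner with a limited training set is near chance. We first show that their Gaussian instance does not give this separation in their threat model, for any batch size. We then prove the separation on new instances, in a much stronger form. One polynomial-time defense succeeds with *no training data*, while every efficient inductive learner stays near chance *even if it knows the data distribution*. A separation of this kind exists if and only if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Finally, assuming one-way functions, we show that a batch of size $m$ can reduce the best efficiently achievable loss by a factor of $m$, which is the largest factor possible.

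## 1 Introduction

In the usual model of adversarial robustness, the defender fixes a classifier and the attacker then perturbs its inputs. A *transductive* defender moves last: it receives a batch of perturbed inputs and only has to label those [1, 2, 3]. We ask how much this order of play can be worth.

The main theorem of Chen et al. [1] asserts that, for every small $\nu$, some binary problem forces inductive loss at least $(1-\nu)/2$ and admits an efficient transductive defense with loss at most $\nu$. Their inductive learner fails only for lack of data, and about $\sqrt d$ examples in dimension $d$ close the gap. Later, Montasser, Hanneke and Srebro [3] gave transductive bounds for VC classes that were exponentially better than the inductive bounds then known. Inductive learners have since caught up [4, 5]. These results leave open whether an attacked batch can offer anything that more clean data cannot.

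We first revisit the Gaussian instance of [1]. We give an attack that holds every defense to loss $1/2-o(1)$ on it, whatever the batch size (Proposition 2). A different instance is therefore needed even for the original statement.

We then construct problems on which *the attacker cannot hide a label without leaking part of a secret*. Clean data does not help an efficient learner find the secret, but enough attacked points determine it by linear algebra. This gives three results.

1. **A separation that survives unlimited data** (Theorem 1). A defense with no training data has loss at most $\nu$. Inductive learners with a prescribed sample size are near chance unconditionally. Efficient ones remain so when given the distribution itself, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds for $\ell_\infty$ attacks and for $\ell_p$ attacks with integer $p\ge2$. For $\ell_\infty$ and many classes, the inductive loss can be made arbitrarily close to $1$.
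2. **The assumption is necessary** (Theorem 2).
3. **The exact value of a batch** (Theorem 3). Assuming one-way functions, for each $t$ there is a binary problem whose best efficient loss at batch size $m$ is $\frac12\min\{1,t/m\}$, up to negligible terms. No faster decay is possible.

Related work and the longer proofs are in the appendix.

## 2 Preliminaries

**Notation.** Features lie in $\mathbb R^d$, and $N(x)$ is the closed $\ell_p$ ball of radius $\epsilon$ around $x$. There are $K=2^c$ labels, identified with $\mathbb F_2^c$. Random guessing has loss $\chi=1-1/K$. We fix one of two settings throughout:

- $p=\infty$, and $c\ge1$ is arbitrary;
- $p\ge2$ is an integer, and $K=2$.

**Efficiency.** An algorithm is *efficient* if it is uniform, possibly randomized, and runs in time polynomial in $d$ and the batch size. This includes the time to draw training examples and to evaluate the model. In statements about running time, features lie in a finite grid $\mathcal X$ whose points have $\mathrm{poly}(d)$-bit descriptions.

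**Results from complexity theory.** We use four standard facts.

- **(F1) Isolation [7].** A randomized polynomial-time map sends a circuit with $k$ inputs to a circuit on the same inputs whose satisfying assignments are among the original ones. If the original is satisfiable, the new circuit has exactly one satisfying assignment with probability $\Omega(1/k)$.
- **(F2) Goldreich–Levin [8].** Given $\gamma>0$ and oracle access to $f:\mathbb F_2^k\to\mathbb F_2$, one can compute a list in time $\mathrm{poly}(k,1/\gamma)$ with the following property. Each $w$ with $\mathbb E_b(-1)^{f(b)+\langle b,w\rangle}\ge\gamma$ is on the list with probability at least $1/2$.
- **(F3) Commitments [9, 10].** Suppose one-way functions secure against polynomial-size circuits exist. Then there are polynomial-size circuits $\mathrm{Com}(w,s)$ whose output determines $w\in\mathbb F_2^k$. For uniform $s$, polynomial-size circuits distinguish $\mathrm{Com}(w,s)$ from $\mathrm{Com}(0,s)$ with only negligible advantage, uniformly in $w$. (This is Naor's scheme with a binding first message fixed.)
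- **(F4) Collapse [11].** If $\mathsf{NP}\subseteq\mathsf{BPP}$, then the polynomial hierarchy equals $\mathsf{BPP}$.

## 3 Modeling Efficient Transductive Defenses

### 3.1 The threat model

We use the game of [1] with the 0-1 loss.

> **Definition 1 (Transductive game).** Fix a distribution $P$, a batch size $m$, and a defense $\Delta=(\mathcal T,\Gamma)$.
>
> **Data.** A training set $D$ and a test set $V=((x_i,y_i))_{i\le m}$ are drawn i.i.d. from $P$.
>
> **Training.** The defender computes $F=\mathcal T(D)$.
>
> **Attack.** Knowing $\Gamma,F,D,V$, but not the coins of $\Gamma$, the attacker chooses points $z_i\in N(x_i)$.
>
> **Prediction.** The model $\Gamma(F,D,z_1,\dots,z_m)$ labels these points.
>
> We write $\mathrm{Loss}_m(\Delta,P)$ for the supremum, over attackers, of the expected fraction of wrong labels.

Revealing $P$ to the attacker does not change this value, since a best response depends only on $\Gamma,F,D,V$.

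By an *inductive learner* we mean any defense with $m=1$. This includes every learner that outputs a fixed classifier, in which case $\mathrm{Loss}_1$ is its expected robust error [3]. It also includes randomized smoothing and retraining on a single test input.

### 3.2 A limit on the benefit of a batch

**Proposition 1.** *Let $\Delta$ be a defense and let $j\le m$. There is a defense $\Delta'$, using $m-j$ additional training examples and one call to $\Delta$, such that for every $P$,*
$$\mathrm{Loss}_j(\Delta',P)\le \frac mj\,\mathrm{Loss}_m(\Delta,P).$$

*Proof.* Append the features of the additional examples to the batch and run $\Delta$. An attack on $\Delta'$ is then an attack on $\Delta$ that leaves the last $m-j$ points unchanged. The expected number of mistakes is thus at most $m\,\mathrm{Loss}_m(\Delta,P)$. ∎

When clean data is plentiful, a batch can therefore improve on induction by a factor of at most $m$.

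## 4 An Adaptive Attack in the Gaussian Model

The instance in [1] is the model of Schmidt et al. [6]. Under $P_\mu$, the label $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,\sigma^2I)$, where $\|\mu\|_2^2=d$. The attack has a fixed $\ell_\infty$ radius $\epsilon>0$.

**Proposition 2.** *Let $\mu$ be uniform on the sphere of radius $\sqrt d$, and let $1\le n\le\epsilon^2\sigma^2/(64\ln d)$. Every defense with $n$ training examples satisfies*
$$\mathbb E_\mu\,\mathrm{Loss}_m(\Delta,P_\mu)\ge\tfrac12-o(1)\qquad(d\to\infty),$$
*uniformly in $n$, $m$, $\sigma$ and $\Delta$.*

The attacker removes the component of $\mu$ along the direction estimated from the training set. The batch may still form two clusters, but nothing tells the defender which is positive (see Appendix B.1).

The Gaussian theorem in the appendix of [1] claims loss at most $\nu$ in a range that includes $\sigma^2=\Theta(\sqrt d)$, constant $n$ and $m=1$. Proposition 2 contradicts this. The proof in [1] applies Hoeffding's inequality on a held-out part of $D$ to classifiers that depend on the attacked point. That step requires the held-out data to be hidden from the attacker, whereas the threat model reveals all of $D$.

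## 5 Stronger Evidence for the Power of Transduction

### 5.1 Transductive vs. inductive with unlimited data

**Theorem 1.** *For all $\nu,\delta\in(0,1)$ and every integer $n\ge0$, there are a family $\mathcal P$ of efficiently samplable problems with uniform labels and an efficient defense $\Gamma^*$ such that:*

1. *Every inductive learner with at most $n$ training examples, efficient or not, has loss at least $(1-\nu)\chi$ on some $P\in\mathcal P$.*
2. *If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, every efficient inductive learner has loss at least $(1-\nu)\chi$ on infinitely many $P\in\mathcal P$. This holds even if it is given the full description of a sampler for $P$. It also holds for efficient defenses with batch size $O(\log d)$.*
3. *The defense $\Gamma^*$ uses no training data and no description of $P$. It satisfies $\mathrm{Loss}_m(\Gamma^*,P)\le\nu$ for every $P\in\mathcal P$ and every $m\ge\max\{n+2,d^\delta\}$.*

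For $K=2$, parts (1) and (3) prove the existence statement of [1] unconditionally. Part (2) shows that no polynomial amount of additional data and computation closes the gap. Its assumption cannot be weakened.

**Theorem 2.** *Suppose $\mathsf{NP}\subseteq\mathsf{BPP}$. Let $N$ be any neighborhood function such that $x\in N(x)$ and the relation $z\in N(x)$ is decidable in polynomial time. For every efficient defense $\Delta$, there is a learner with running time $\mathrm{poly}(d,m,1/\gamma)$ that, for every $P$, outputs a fixed classifier with expected robust error at most*
$$2\,\mathrm{Loss}_m(\Delta,P)+\gamma .$$

For $\nu<1/5$ we have $2\nu<(1-\nu)\chi$. So efficient transduction with polynomial batch size can be separated from efficient induction, as in parts (2) and (3), **if and only if $\mathsf{NP}\not\subseteq\mathsf{BPP}$**.

### 5.2 The exact value of a batch

Under a cryptographic assumption, the separation holds on average and for batches of constant size.

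**Theorem 3.** *Assume one-way functions as in (F3), and fix an integer $t\ge1$. There are random problems $P_k$, of dimension $\mathrm{poly}(k)$, such that for every $m\le\mathrm{poly}(k)$:*

1. *$\mathrm{Loss}_m(\Gamma^*,P_k)\le\chi\min\{1,t/m\}+\mathrm{negl}(k)$ for every realization of $P_k$.*
2. *Every polynomial-size defense $\Delta$, even if it receives the sampler for $P_k$ as input, satisfies*
$$\mathbb E\,\mathrm{Loss}_m(\Delta,P_k)\ge\chi\min\{1,t/m\}-\mathrm{negl}(k).$$

*The attack in (2) does not depend on $\Delta$. It takes polynomial time given a trapdoor generated along with $P_k$.*

For $t=1$ and $K=2$, the best efficient inductive loss is $1/2$ and the best efficient transductive loss is $1/(2m)$, up to negligible terms. This meets the bound of Proposition 1.

**Limitations.** Our problems are built for the purpose and say nothing direct about natural data. Theorem 1(2) is a worst-case statement, and its attacker uses the solution of an NP search problem, as Definition 1 permits. For finite $p$, the radius is tuned to the instance. We leave $\ell_1$ attacks open.

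---

# Supplementary Material

Appendix A reviews earlier work. Appendix B proves Proposition 2 and Theorem 2. Appendix C gives the construction and proves Theorems 1 and 3.

## A Related Work

***Transductive robustness.*** The threat model and the separation question come from [1], the closest work to ours. Guarantees that allow rejection appear in [2, 12]. The guarantees of [3] need no rejection, but compete with the optimum for a larger perturbation set. That paper also notes that batch size one is equivalent to induction, and discusses the padding used in Proposition 1. Inductive sample complexity linear in the VC dimension was obtained in [4, 5].

***The Gaussian model.*** Schmidt et al. [6] proved the inductive lower bound, and Carmon et al. [13] overcame it using *clean* unlabeled data. Proposition 2 extends the symmetry argument of [6] to an attacked batch.

***Computational aspects of robustness.*** Cryptographic hardness of robust learning is shown in [14, 15]. The latter also derives one-way functions from hardness against efficient attackers. This does not apply to Theorem 1, whose attacker needs an NP witness. Garg et al. [16] use signatures so that a successful attack must exhibit a hard-to-find object. We use the same principle, and in addition make the attack useful to the defender. Marro and Lombardi [17] compare the complexity of attacks, robust training and test-time certification. These works do not separate batch defenses from inductive ones.

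***Sources of the techniques.*** Recovering a secret from repeated misbehavior is familiar from threshold secret sharing [18] and double-spending detection [19]. Hiding which block carries a witness resembles the proofs of partial knowledge in [20]. Theorem 2 combines the zero-sum view of robust prediction [21], sparse mixed strategies [22], and the finite-class sample bound used in [14].

## B Limits of Transductive Defenses

### B.1 Proof of Proposition 2

Let $W=\sum_{(x,y)\in D}yx=n\mu+\sigma\sqrt n\,G$, where $G\sim\mathcal N(0,I)$ is independent of $\mu$. Put
$$\bar W=W/\|W\|_2,\qquad \mu_\parallel=\langle\mu,\bar W\rangle\bar W,\qquad \mu_\perp=\mu-\mu_\parallel .$$
The posterior density of $\mu$ on the sphere is proportional to $\exp(\langle\mu,W\rangle/\sigma^2)$. Hence $\mu_\perp$ and $-\mu_\perp$ have the same law given $(D,\mu_\parallel)$.

On the event $E=\{\|\mu_\parallel\|_\infty<\epsilon\}$, the attacker sends
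$$z_i=x_i-y_i\mu_\parallel=y_i\mu_\perp+\sigma g_i ,$$
where the $g_i$ are independent standard Gaussians. Negating $\mu_\perp$ and all test labels preserves their joint law given $(D,\mu_\parallel)$ and leaves every $z_i$ unchanged. So on $E$ each prediction is wrong with probability $1/2$.

It remains to show that $\Pr[E]\to1$. By rotation invariance, $\bar W$ is uniform on the unit sphere. Thus $\|\bar W\|_\infty\le2\sqrt{\ln d/d}$ with probability at least $1-2/d$. Considering the component of $G$ orthogonal to $\mu$ gives $\|W\|_2\ge\sigma\sqrt{nd}/2$ with probability $1-o(1)$. Finally, $\langle\mu,W\rangle=nd+\sigma\sqrt{nd}\,G_1$ with $G_1\sim\mathcal N(0,1)$. On these events,
$$\|\mu_\parallel\|_\infty\le\frac{4\sqrt{n\ln d}}{\sigma}+4|G_1|\sqrt{\frac{\ln d}{d}} .$$
The first term is at most $\epsilon/2$, and the second tends to zero in probability. ∎

### B.2 Proof of Theorem 2

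Fix $P$ and let $\tau=\mathrm{Loss}_m(\Delta,P)$.

**A small robust circuit exists.** Fix a training set, all coins of $\Delta$, a position $i$, and the other $m-1$ batch entries. The prediction at position $i$ is then a classifier computed by a circuit of size $\mathrm{poly}(d,m)$. Let $\mathcal C$ be the finite set of classifiers obtained in this way.

Consider the finite zero-sum game in which one player picks $f\in\mathcal C$ and the other picks a map $a$ with $a(x,y)\in N(x)$. The payoff is $\Pr_{(x,y)\sim P}[f(a(x,y))\ne y]$.

Given a distribution over such maps, apply an independent draw to each test point. This is a legal attack on $\Delta$, so its loss is at most $\tau$. The attacked labeled points are i.i.d. and independent of $D$ and the coins. By averaging, some $f\in\mathcal C$ has payoff at most $\tau$ against this distribution. The minimax theorem now gives a distribution $\lambda$ on $\mathcal C$ with
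$$\mathbb E_{(x,y)\sim P}\ \max_{z\in N(x)}\ \Pr_{f\sim\lambda}[f(z)\ne y]\le\tau .$$

By Hoeffding's inequality and a union bound, some list of $O(\gamma^{-2}\log(K|\mathcal X|))$ classifiers approximates the inner probability within $\gamma/4$ for all $(z,y)$. Whenever their plurality vote is wrong, at least half of them are wrong. The vote therefore has robust error at most $2\tau+\gamma/2$. Its size is at most some $s=\mathrm{poly}(d,m,1/\gamma)$ that does not depend on $P$.

**Such a circuit can be learned.** There are $2^{\mathrm{poly}(s,d)}$ circuits of size at most $s$. Polynomially many examples thus estimate all their robust errors within $\gamma/8$, except with probability $\gamma/8$.

Consider the following question. Is there a circuit of size at most $s$, whose description has a given prefix, that is correct on all perturbations of at least $q$ sample points? This question is in $\Sigma_2^p$, and hence in $\mathsf{BPP}$ by (F4). Searching over $q$ and then over prefixes finds an empirical minimizer in polynomial time, except with probability $\gamma/8$. Its expected robust error is at most $2\tau+\gamma/2+\gamma/4+\gamma/4$. ∎

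## C The Separation Results

### C.1 Data distributions and the learning task

**Puzzles.** A *puzzle* is a NAND circuit $\phi(\omega,s)$ with $k$ main inputs $\omega$ and possibly some auxiliary inputs $s$, such that exactly one value of $\omega$ extends to a satisfying assignment. We call this value the *solution* $w\in\mathbb F_2^k$.

We express $\phi$ as a linear system $He=v$ over $\mathbb Z_4$ with $L$ variables. There is one variable for each wire and one slack variable for each gate. A gate $g=\mathrm{NAND}(a,b)$ with slack variable $e_{g'}$ contributes the equation
$$e_a+e_b+2e_g-e_{g'}=2 .$$
One more equation sets the output wire to $1$.

For values in $\{0,1\}$, the left side of a gate equation lies in $[-1,4]$. So the equation holds modulo $4$ exactly when it holds over the integers. A suitable slack bit exists exactly when $e_g=\mathrm{NAND}(e_a,e_b)$.

Let $\pi:\mathbb Z_4^L\to\mathbb F_2^k$ be the additive map that reads the main inputs modulo $2$. Then
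$$e\in\{0,1\}^L\text{ and }He=v\quad\Longrightarrow\quad\pi(e)=w. \tag{1}$$
At least one such $e$ exists. Fix one and call it $e^*$.

Over $\mathbb Z_4$, by contrast, every system $Hu=v'$ has solutions that are easy to sample uniformly. Set the output wire, choose the other wires uniformly, and solve for the slacks. This works for any circuit, whether or not it is a puzzle.

**Encoding.** Index the quadrants of the plane by $\mathbb Z_4$, using
$$q_0=(1,1),\quad q_1=(-1,1),\quad q_2=(-1,-1),\quad q_3=(1,-1).$$
A symbol $a\in\mathbb Z_4$ has three forms:
$$\text{fixed: }2q_a,\qquad \text{movable: }\tfrac\eta2(q_a+q_{a+1}),\qquad \text{neutral: }q_a .$$
The movable form lies on the axis between quadrants $a$ and $a+1$. Bits are written as $\pm\Lambda$. The parameters are:

| | $\eta$ | $\Lambda$ | radius |
|---|---|---|---|
| $p=\infty$ | $2$ | $2$ | $\epsilon=3/2$ |
| $p<\infty$ | $1/(pL)$ | $4L$ | $\epsilon^p=L\,(3+(1-\eta)^p)$ |

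Let $h$ be a bit string, called the header. Let $u=(u_j)_{j\in\mathbb F_2^c}$ consist of $K$ blocks in $\mathbb Z_4^L$.

- $\mathrm{Enc}(y,h,u)$ lists $h$ and then the blocks, with block $y$ in movable form and the others in fixed form.
- $\mathrm{Neu}(h,u)$ lists $h$ and then all blocks in neutral form.
- We call $\hat u$ a *$y$-shift* of $u$ if $\hat u_y-u_y\in\{0,1\}^L$ and $\hat u_j=u_j$ for all $j\ne y$.

**The distribution.** The parameters are a puzzle $\phi$, integers $\ell\ge1$ and $n\ge0$, and a key $\kappa\in\mathbb F_2^M$, where
$$r=(n+1)c+2k,\qquad M=(n+1)(r+c)+k=(n+2)r-k. \tag{2}$$
A sample from $P=P_{\phi,\ell,n,\kappa}$ is generated as follows.

1. Draw $y$ uniformly.
2. Independently draw $u_y$ uniformly from $\{u':Hu'=-v\}$ and each other block uniformly from $\ker H$. Put $\rho=\pi(\sum_ju_j)$.
3. Draw independent uniform matrices $A\in\mathbb F_2^{\ell\times k}$, $B\in\mathbb F_2^{c\times k}$, $A'\in\mathbb F_2^{r\times M}$ and $B'\in\mathbb F_2^{c\times M}$. Put
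$$\alpha=A\rho,\qquad \alpha'=A'\kappa,\qquad \beta=y+B\rho+B'\kappa. \tag{3}$$
4. Let $h$ be a self-delimiting encoding of $(\phi,\ell,n,A,B,A',B',\alpha,\alpha',\beta)$. Output $(\mathrm{Enc}(y,h,u),y)$.

Sampling takes polynomial time and does not use $w$. The key $\kappa$ serves only the unconditional lower bound. Clean points are easy to classify, because the movable block is visible.

**The witness attack.** This attack replaces $\mathrm{Enc}(y,h,u)$ by $\mathrm{Neu}(h,\hat u)$, where $\hat u_y=u_y+e^*$ and the other blocks are unchanged. It is legal by Lemma 4(a) below.

**Theorem 4 (Quantitative separation).** *Fix $\phi,\ell,n$, and write $P_\kappa=P_{\phi,\ell,n,\kappa}$.*

1. *For uniform $\kappa$, every inductive learner with at most $n$ examples has $\mathbb E_\kappa\mathrm{Loss}_1(\Delta,P_\kappa)\ge(1-2^{-k})\chi$.*
2. *Suppose $\Delta$ receives $(\phi,\ell,n,\kappa)$, runs in time $T$, and has $\mathrm{Loss}_m(\Delta,P_\kappa)\le\frac jm(\chi-\gamma)$, where $1\le j\le m$ and $\gamma>0$. Then a uniform reduction, given these parameters and access to $\Delta$, outputs a list containing $w$ with probability at least $1/2$. It runs in time $2^{j\ell}\,\mathrm{poly}(T,d,m,1/\gamma)$.*
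3. *There is one efficient defense $\Gamma^*$, whose only input is the batch, with loss always at most $\chi$. For all $\kappa$, all $m\ge n+2$ and all integers $t\ge0$,*
$$\mathrm{Loss}_m(\Gamma^*,P_\kappa)\le\chi\left(\frac tm+2^{-k}+\binom m{t+1}2^{\,k-(t+1)\ell}\right).$$

### C.2 Proof of Theorem 4

We prove the three parts in turn, using three tools collected at the end of this subsection.

Both lower bounds use the following description of an attacked point. A *seed* is a tuple $S=(\hat u,A,B,A',B',\beta)$ with independent uniform entries, where $\hat u\in(\ker H)^K$. Put $\hat\rho=\pi(\sum_j\hat u_j)$. For a *hint* $\theta\in\mathbb F_2^\ell$, let $Z(S,\theta)=\mathrm{Neu}(h,\hat u)$, where the header is completed by
$$\alpha=A\hat\rho+\theta,\qquad\alpha'=A'\kappa .$$
Computing $Z(S,\theta)$ requires neither $w$ nor $e^*$. By Lemma 5, the witness attack produces a labeled point distributed as
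$$z=Z(S,Aw),\qquad y=\beta+B\hat\rho+B'\kappa+Bw. \tag{4}$$

**Lemma 1 (Part (1)).** *For uniform $\kappa$, an inductive learner with $n$ examples errs under the witness attack with probability at least $(1-2^{-k})\chi$.*

*Proof.* Generate the test point by (4). Condition on its seed, on the learner's coins, and on the labels, blocks and matrices of the training examples. All of these are independent of $\kappa$.

The prediction now depends on $\kappa$ only through $A'\kappa$ and the training values $A_i'\kappa$ and $B_i'\kappa$. These are $n(r+c)+r$ linear forms, whose coefficients are independent of $B'$. By Lemma 6(b) and (2), $B'\kappa$ is uniform and independent of these forms, except with probability $2^{(n+1)(r+c)-M}=2^{-k}$ over the matrices. In that case (4) shows that $y$ is uniform and independent of the prediction. ∎

**Lemma 2 (Part (2)).** *Under the hypothesis of part (2), a list containing $w$ can be computed with the stated probability and running time.*

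*Proof.* Apply the witness attack to the first $j$ test points and leave the others clean. The expected number of mistakes is at most $j(\chi-\gamma)$. So for uniform $i\le j$, the prediction $\hat y_i$ is correct with probability $q\ge1/K+\gamma$.

Generate the attacked points from seeds $S_1,\dots,S_j$ as in (4), and put
$$G=\hat y_i+\beta_i+B_i\hat\rho_i+B_i'\kappa .$$
Then $\Pr[G=B_iw]=q$. For an independent uniform nonzero $\xi\in\mathbb F_2^c$,
$$\mathbb E\,(-1)^{\langle\xi,\,G+B_iw\rangle}=q-\frac{1-q}{K-1}=\frac{Kq-1}{K-1}\ge\gamma. \tag{5}$$

Let $a$ be the first index with $\xi_a=1$. Specifying $B_i$ is equivalent to specifying $b=B_i^\top\xi$ together with the rows of $B_i$ other than row $a$. Let $\Omega$ collect all the randomness except $b$. It consists of $i$, $\xi$, those rows, the remaining seed entries, the clean training and test examples, and the coins of $\Delta$. Then $b$ is uniform and independent of $\Omega$, and $\Omega$ can be sampled without $w$.

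For a tuple of hints $\theta\in(\mathbb F_2^\ell)^j$, define $f_{\Omega,\theta}(b)$ as follows. Build the batch with these hints, run $\Delta$ for at most $T$ steps, and return $\langle\xi,G\rangle$. If $\Delta$ gives no answer, return $0$.

The true tuple $\theta^*=(A_1w,\dots,A_jw)$ depends on $\Omega$ but not on $b$. By (5), with probability at least $\gamma/2$ over $\Omega$,
$$\mathbb E_b(-1)^{f_{\Omega,\theta^*}(b)+\langle b,w\rangle}\ge\gamma/2 .$$
The reduction samples $\lceil4/\gamma\rceil$ independent copies of $\Omega$. For each copy and each of the $2^{j\ell}$ tuples $\theta$, it applies (F2) to $f_{\Omega,\theta}$ with parameter $\gamma/2$. Each copy yields $w$ with probability at least $\gamma/4$. The union of the lists therefore contains $w$ with probability at least $1-1/e$. ∎

**The transductive algorithm $\Gamma^*$.** Each point of the batch reveals either its label or $\ell$ linear equations in $w$. The algorithm pools these equations.

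1. **Decode.** Apply the decoder of Lemma 4 to each $z_i$. If it returns a label, output that label. If it returns $\hat u$ with $H\hat u_j\ne0$ for some $j$, output $j$. Let $I$ be the set of remaining indices, and compute $\hat\rho_i=\pi(\sum_j\hat u_j)$ for each $i\in I$.
2. **Pool.** Form two linear systems over $\mathbb F_2$, in unknowns $\omega$ and $\kappa'$:
$$A_i\omega=\alpha_i+A_i\hat\rho_i\quad(i\in I),\qquad\qquad A_i'\kappa'=\alpha_i'\quad(i\le m).$$
3. **Predict.** If both systems have unique solutions, label each $i\in I$ by $\beta_i+B_i(\hat\rho_i+\omega)+B_i'\kappa'$. Otherwise give all points of $I$ a single uniformly random label.

**Lemma 3 (Part (3)).** *Only the random guesses of $\Gamma^*$ can be wrong. Let $m\ge n+2$. Except with probability $2^{-k}+\binom m{t+1}2^{k-(t+1)\ell}$ over the clean batch, no attack makes $\Gamma^*$ guess on more than $t$ points.*

*Proof.* By Lemma 4, all headers are read correctly, and the decoder returns either $y$ or a $y$-shift $\hat u$. In the second case $H\hat u_j=0$ for all $j\ne y$. So every label output in Step 1 is correct.

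For a point in $I$ we also have $H\hat u_y=0$. Hence $e=\hat u_y-u_y\in\{0,1\}^L$ satisfies $He=v$, and (1) gives $\hat\rho_i=\rho_i+w$. By (3), the pair $(w,\kappa)$ solves the two systems. If the solutions are unique, Step 3 is therefore correct.

By Lemma 6(a) and (2), the matrices $A_1',\dots,A_m'$ have trivial common kernel except with probability $2^{M-mr}\le2^{-k}$. By the same lemma and a union bound, every $t+1$ of the matrices $A_i$ have trivial common kernel, except with probability $\binom m{t+1}2^{k-(t+1)\ell}$. Both events depend only on the clean batch. When they hold, any attack with $|I|>t$ makes both solutions unique. ∎

The attacker does not see the guess, so each guessed label is wrong with probability $\chi$. Part (3) follows. The proof also shows that a polynomial-size classifier with $(w,\kappa)$ built in has zero robust error.

**Tools.**

**Lemma 4 (Encoding).** *Let $x=\mathrm{Enc}(y,h,u)$.*

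*(a) For every $y$-shift $\hat u$ of $u$, we have $\mathrm{Neu}(h,\hat u)\in N(x)$.*

*(b) A polynomial-time decoder, given any $z\in N(x)$, returns $h$ together with either $y$ or a $y$-shift of $u$.*

*Proof.* Since $\Lambda>\epsilon$, the signs of $z$ reveal $h$, and hence the layout of the blocks. To *read* a pair of coordinates means to return its quadrant, counting zero as positive.

*Case $p=\infty$.* The point $q_a$ is at distance $1$ from $2q_a$. Both $q_a$ and $q_{a+1}$ are at distance $1$ from $q_a+q_{a+1}$. This proves (a).

For (b), read all pairs. Coordinates of magnitude $2$ keep their signs. So a fixed symbol $a$ reads as $a$, and a movable symbol $a$ reads as $a$ or $a+1$.

*Case $p<\infty$ and $K=2$.* The vector $(q_a+q_{a+1})/2$ is a signed unit vector, and its nonzero coordinate agrees with both $q_a$ and $q_{a+1}$. In (a), each fixed symbol thus contributes $2$ to the $p$-th power of the distance, and each movable symbol contributes $1+(1-\eta)^p$. The total is $\epsilon^p$.

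For (b), let $X_j=\{\mathrm{Enc}(j,h,u'):u'\in(\mathbb Z_4^L)^2\}$. This is a product set, so its distance from $z$ can be computed symbol by symbol. If only one $X_j$ is within $\epsilon$ of $z$, return $j$, which must equal $y$. Otherwise return the reading of all pairs.

In the second case, choose $x'\in X_{1-y}$ within $\epsilon$ of $z$. At each of the $2L$ positions, one of $x,x'$ has a fixed symbol $a$ and the other has a movable symbol $b$. Call the position *good* if $a-b\in\{0,1\}$, and *bad* otherwise.

A good position contributes $1+(1-\eta/2)^p$ to $\|(x-x')/2\|_p^p$. A bad position contributes $1+(1+\eta/2)^p$, which is larger by at least $p\eta=1/L$. Clarkson's inequality for $p\ge2$ gives
$$\Big\|z-\frac{x+x'}2\Big\|_p^p+\Big\|\frac{x-x'}2\Big\|_p^p\le\frac{\|z-x\|_p^p+\|z-x'\|_p^p}2\le\epsilon^p .$$
If $J$ is the number of bad positions, it follows that
$$\Big\|z-\frac{x+x'}2\Big\|_p^p+\frac JL\le L\big(1-2(1-\eta/2)^p+(1-\eta)^p\big)\le\frac{Lp^2\eta^2}4=\frac1{4L}.$$
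The second inequality bounds a second difference of $s\mapsto(1-s)^p$, whose second derivative is at most $p^2$ on $[0,1]$.

Thus $J=0$, and each coordinate of $z$ differs from the midpoint $(x+x')/2$ by less than $1$. At a good position, the midpoint has the signs of $q_a$ and both coordinates have magnitude at least $1$. So $z$ reads as $a$ there. In block $1-y$, this $a$ is the symbol of $x$. In block $y$, the symbol of $x$ is $b$, and $a-b\in\{0,1\}$. The reading is therefore a $y$-shift. ∎

**Lemma 5 (Simulation).** *The labeled point produced by the witness attack has the law (4).*

*Proof.* Given $y$, the block $u_y+e^*$ is uniform on $\ker H$. Hence $\hat u$ is uniform on $(\ker H)^K$ and independent of $y$ and the matrices. Substituting $\rho=\hat\rho+w$ into (3) gives
$$\alpha=A\hat\rho+Aw,\qquad \beta=y+B\hat\rho+Bw+B'\kappa .$$
Since $y$ is uniform, $\beta$ is uniform given $\hat u$ and the matrices. Solving for $y$ gives (4). ∎

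**Lemma 6 (Random matrices).** *Let $Q$ be a uniform $a\times b$ matrix over $\mathbb F_2$.*

*(a) $Q$ has a nontrivial kernel with probability at most $2^{b-a}$.*

*(b) Let $R$ be a fixed $a'\times b$ matrix, and let $\zeta\in\mathbb F_2^b$ be uniform and independent of $Q$. Except with probability $2^{a+a'-b}$ over $Q$, the vector $Q\zeta$ is uniform and independent of $R\zeta$.*

*Proof.* For (a), each nonzero vector lies in the kernel with probability $2^{-a}$. For (b), each of the fewer than $2^a$ nontrivial combinations of rows of $Q$ lies in the row space of $R$ with probability at most $2^{a'-b}$. If none does, then $Q$ maps $\ker R$ onto $\mathbb F_2^a$, which gives the claim. ∎

### C.3 Proof of Theorem 1

Let $\ell=\lceil\log_2(2e/\nu)\rceil+1$. Let $\mathcal P$ consist of all $P_{\phi,\ell,n,\kappa}$ for which the puzzle has no auxiliary inputs and
$$2^{-k}\le\nu/4,\qquad 4k/\nu\le d^\delta .$$
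The second condition can always be met by adding polynomially many unused gates.

**Part (1)** follows from Theorem 4(1).

**Part (2).** Suppose an efficient defense with batch size $m=O(\log d)$ has loss below $(1-\nu)\chi$ on all but finitely many members of $\mathcal P$. We use it to decide circuit satisfiability.

Circuits with a bounded number of inputs are handled by exhaustive search, which covers the exceptional members. Given any other circuit, apply (F1), convert the result to NAND gates, and pad it. Run the reduction of Theorem 4(2) with $\kappa=0$, $j=m$ and $\gamma=\nu\chi$. Since $\ell$ is constant, this takes polynomial time, whether or not the circuit is a puzzle. Accept if some vector on the list satisfies the original circuit.

An unsatisfiable circuit is never accepted, and a satisfiable one is accepted with probability $\Omega(1/k)$. Repetition gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

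**Part (3).** Take $t+1=\lceil\nu m/2\rceil$. Then $t/m<\nu/2$, and $t+1\ge2k$ because $m\ge4k/\nu$. Moreover,
$$\binom m{t+1}\le(2e/\nu)^{t+1}\le2^{(\ell-1)(t+1)} .$$
Theorem 4(3) now bounds the loss by $\nu/2+2^{-k}+2^{k-(t+1)}\le\nu$. ∎

### C.4 Proof of Theorem 3

Take $n=0$, $\kappa=0$ and $\ell=\lceil2k/(2t+1)\rceil$. Then
$$(t+1)\ell-k\ge\frac k{2t+1},\qquad k-t\ell\ge\frac k{2t+1}-t. \tag{6}$$
Draw $w$ and $s^*$ uniformly, and let $C=\mathrm{Com}(w,s^*)$. Let $\phi_C(\omega,s)$ test whether $\mathrm{Com}(\omega,s)=C$, padded to a size depending only on $k$. By (F3), this is a puzzle with solution $w$. Put $P_k=P_{\phi_C,\ell,0,0}$. The trapdoor $(w,s^*)$ gives $e^*$ in polynomial time.

**Upper bound.** For $m\le t$, use the bound $\chi$. For $m>t$ we have $m\ge2=n+2$, and Theorem 4(3) with (6) gives loss at most
$$\chi t/m+2^{-k}+m^{t+1}2^{-k/(2t+1)} .$$

**Lower bound.** Apply the witness attack to the first $j=\min\{m,t\}$ points. By (4), the whole game, including the labels, can be simulated by a polynomial-size circuit from $C$ and $w$, without $s^*$.

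Now run this simulation with $C$ replaced by a fresh commitment to $0$, still using the uniform vector $w$ in (4). By (F3), the expected fraction of mistakes changes negligibly.

In the modified experiment, condition on $C$, the seeds, the clean examples and the defender's coins. All of these are independent of $w$. The predictions then depend on $w$ only through the at most $t\ell$ linear forms $A_1w,\dots,A_jw$.

Fix $i\le j$. By Lemma 6(b), $B_iw$ is uniform and independent of these forms, except with probability $2^{c+t\ell-k}$, which is negligible by (6). In that case (4) shows that point $i$ is mislabeled with probability $\chi$. Summing over $i\le j$ gives expected loss at least $\chi j/m-\mathrm{negl}(k)$. ∎
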